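# On kernel density estimates without a smoothing parameter

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $X_1,\dots,X_n$ be i.i.d. with density $f$ on $\mathbb R^d$. The Hilbert estimate of Devroye and Krzyżak has no bandwidth, but it needs a factor $1/\log n$ and converges slowly. We study what kernels that do not change with $n$ can achieve. There is a signed, nonintegrable function $K$ such that the plain average

$$\frac1n\sum_{i=1}^nK(x-X_i)$$

converges to $f$, locally in measure and in probability, for every density $f$. For each $\beta>0$, a U-statistic with one fixed kernel of order two attains in probability the minimax pointwise rate $n^{-\beta/(2\beta+d)}$ for compactly supported $\beta$-Hölder densities. A kernel of order three attains this rate up to a factor $n^{o(1)}$ and is also consistent for every density in the sense above. In contrast, no nonnegative kernel of any order, multiplied by any normalizing constants, improves on the rate $1/\log n$ of the Hilbert estimate. For deterministic linear combinations of $m$ fixed kernels of order one, the best exponent is the root $\gamma<1/2$ of $(1-2\gamma)^m=(d\gamma/\beta)^{m-1}$, $\gamma\ge0$.

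*MSC:* Primary 62G07

*Keywords:* Density estimation; Hilbert kernel; Universal consistency; U-statistic; Rate of convergence; Lower bound

## 1. Introduction

Let $X_1,\dots,X_n$ be independent random vectors in $\mathbb R^d$ with common density $f$, and write $K_h(y)=h^{-d}K(y/h)$. The usual kernel estimate $n^{-1}\sum_iK_h(x-X_i)$ becomes consistent when $h$ decreases suitably with $n$. Devroye and Krzyżak (1999) discovered that the bandwidth can be dispensed with. If $V_d$ is the volume of the unit ball, their Hilbert estimate

$$\frac1{V_d\,n\log n}\sum_{i=1}^n\frac1{|x-X_i|^d}$$

tends to $f(x)$ in probability at almost every $x$, for every $f$. They obtained the same result for a family of U-statistics of higher order. These estimates have three drawbacks: they contain a logarithmic normalization, they fail to converge almost surely, and their rate is logarithmic. Are these the unavoidable price of using a fixed kernel?

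We begin with the normalization. Let $\varphi$ be the standard normal density and put

$$\|u\|_0=\int\min(1,|u(x)|)\,\varphi(x)\,dx .$$

This functional is subadditive and metrizes convergence in measure on bounded sets. An estimate is *consistent in measure* if $\mathbf E\|f_n-f\|_0\to0$.

**Theorem 1.** *There is a Borel function $K:\mathbb R^d\to\mathbb R$, vanishing outside the unit ball, such that*

$$f_n(x)=\frac1n\sum_{i=1}^nK(x-X_i)$$

*is consistent in measure for every density $f$. If $f$ is Lipschitz, then $f_n(x)\to f(x)$ in probability at every $x$.*

Consistency in measure is weaker than convergence in probability at almost every $x$. It does give $L_1$ consistency after a clipping that involves no parameter. Let $f_n^*=\min(f_n^+,t_n)I_{|x|\le t_n}$, where $t_n\le\infty$ is the largest value for which $\int f_n^*\le1$. Along any subsequence on which $f_n\to f$ almost everywhere, $t_n$ eventually exceeds each $t$ with $\int_{|x|\le t}\min(f,t)<1$. Thus $\liminf f_n^*\ge f$ almost everywhere, and $\int|f_n^*-f|\le2\int(f-f_n^*)_+\to0$. It follows that $\mathbf E\int|f_n^*-f|\to0$ for every $f$.

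The other two drawbacks are treated in Section 2.

*Connection with unbiased estimation.* Rosenblatt (1956) showed that a density has no unbiased estimate. This seems to exclude Theorem 1, because an average of integrable variables converges to its mean. Our $K$ is not integrable. The limit in the weak law of large numbers is then an $A$-integral, whose pathologies have long been known (Vinogradova, 1961). The main difficulty is to make one kernel work for all densities. For laws of large numbers for U-statistics without integrability, see Giné and Zinn (1992) and Latała and Zinn (2000).

*Relation with other estimates.* Mitra and Sire (2021) found logarithmic rates for the Hilbert regression estimate of Devroye et al. (1998). Belkin et al. (2019) obtained minimax rates for regression with singular kernels by restoring a bandwidth. The recursive estimate of Wolverton and Wagner (1969) lets the bandwidth depend on the index $i$. Cruz Cortés and Scott (2017) keep the bandwidth fixed, but fit weights to the data. In Theorems 1 and 2, neither the kernel nor the weights are adjusted.

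*Origin of the tools.* Lemma 1 adapts to convolutions the needle point argument that Roberts (1977) used to construct a compact convex set without extreme points; see also Kalton et al. (1984). Multiplying the terms of a telescoping series by rare random factors of mean one is the debiasing device of McLeish (2011) and Rhee and Glynn (2015). Detecting the sample size through rare patterns of digits is the idea behind the counting algorithm of Flajolet and Martin (1985).

## 2. Rates of convergence

Fix $\beta>0$ and put $\alpha=\beta/(2\beta+d)$. For a positive integer $L$, let $\mathcal F_L$ consist of the densities that vanish for $|x|>L$, whose derivatives of orders $0,\dots,\lceil\beta\rceil-1$ are bounded by $L$, and whose derivatives of the last order are Hölder with exponent $\beta-\lceil\beta\rceil+1$ and constant $L$. An estimate *has rate $\varepsilon_n$* if, for all $x$ and $L$,

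$$\lim_{t\to\infty}\limsup_{n\to\infty}\sup_{f\in\mathcal F_L}\mathbf P\{|f_n(x)-f(x)|>t\varepsilon_n\}=0 .$$

The best rate among all estimates is $n^{-\alpha}$ (Stone, 1980).

A *kernel of order $k$* is a real Borel function $\Phi$ on $(\mathbb R^d)^k$. Let $U_n(\Phi)$ be the average of $\Phi(x-X_{i_1},\dots,x-X_{i_k})$ over all ordered $k$-tuples of distinct indices. Symmetrizing $\Phi$ does not change $U_n(\Phi)$.

**Theorem 2.** *There are kernels, depending only on $d$ and $\beta$, for which $f_n=U_n(\Phi)$ has the following properties.*

(a) *For a kernel of order two, $f_n$ has rate $n^{-\alpha}$.*

(b) *For a kernel of order five satisfying $\Phi(cy)=c^{-d}\Phi(y)$ for all $c>0$, $f_n$ has rate $n^{-\alpha}$.*

(c) *For a kernel of order three, $f_n$ is consistent in measure for every density, and has rate $n^{-\alpha+\varepsilon}$ for every $\varepsilon>0$.*

*In each case, $f_n(x)-f(x)=O(n^{-\alpha+\varepsilon})$ almost surely, for all $x$, all $\varepsilon>0$ and all $f\in\bigcup_L\mathcal F_L$.*

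In (b), a smoothing factor inserted into the kernel cancels, as it does for the Hilbert estimate. The kernels of Theorem 2 oscillate violently, and we do not propose them for practical use. The next result shows that the oscillation is necessary, and that order two cannot be lowered.

**Theorem 3.** *The Hilbert estimate has rate $1/\log n$. Conversely, fix $x$ and let $f_n=(c_nU_n(\Phi))^{1/p}$, where $\Phi$ is a symmetric kernel of order $k$, the constants $c_n$ are positive, $p\ge1$, and the root is extended as an odd function.*

(a) *Suppose that there is an open set on which $\Phi$ is bounded from one side and is not almost everywhere zero. Then, for some $C_c^\infty$ density $f$, $(f_n(x)-f(x))\log n$ does not tend to zero in probability.*

(b) *If $k=1$, then for every $\Phi$ and every $\delta>0$ there is a $C_c^\infty$ density $f$ for which $(f_n(x)-f(x))(\log n)^{1+\delta}$ is not bounded in probability.*

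Part (a) covers every nontrivial nonnegative kernel, and every kernel that is continuous and nonzero at some point. In particular, it covers the Hilbert estimates of all orders.

The barrier can also be crossed with kernels that are bounded away from the origin, provided that more than one is available. Say that

$$f_n(x)=\frac1n\sum_{i=1}^nK_n(x-X_i)$$

has *rank at most $m$* if the deterministic kernels $K_n$ belong to one $m$-dimensional space of real Borel functions. Its value at $x$ can be computed from $n$ and $m$ running sums. The Hilbert estimate has rank one.

**Theorem 4.** *Let $\gamma_m$ be the root in $[0,\alpha)$ of*

$$(1-2\gamma)^m=(d\gamma/\beta)^{m-1}.$$

*No estimate of rank at most $m$ has rate $n^{-\gamma}$ with $\gamma>\gamma_m$. If $0<\gamma<\gamma_m$, there is one that has rate $n^{-\gamma}$ and converges almost surely at almost every $x$ for every density. For $\beta\le2$, its kernels can be taken to be nonnegative and nonincreasing in $|y|>0$.*

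We have $\gamma_1=0$ and $\gamma_m\uparrow\alpha$. For $d=1$ and $\beta=2$, the values are $\gamma_2\approx0.305$, $\gamma_3\approx0.345$ and $\alpha=0.4$.

In pointwise arguments we put $Y_i=x-X_i$ and denote its density by $g$, so that the target is $g(0)$. The constants $c,C>0$ may change from line to line.

## 3. A basic lemma

Periodic means $\mathbb Z^d$-periodic, and frequencies $\lambda$ are positive integers. We use Fejér's lemma: if $u$ is bounded and periodic and $F$ is integrable, then $\int F(y)u(\lambda y)\,dy$ tends to $\int F$ times the mean of $u$.

For positive integers $a,r$, a *gate of type $(a,r)$* is a periodic function $G$ that equals $2^ia$ on a fraction $1/(r2^ia)$ of the unit cube, for $1\le i\le r$, and is zero elsewhere. Its maximum is $b=2^ra$. If $T$ is uniform on the cube, then $\xi=G(T)$ satisfies

$$\mathbf E\xi=1,\qquad \mathbf P\{\xi\ne0\}\le\frac1a,\qquad \mathbf P\{\xi>t\}\le\frac2{rt},\qquad \mathbf E\,\xi^2I_{\xi\le t}\le\frac{2t}r. \tag{1}$$

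The function $1-G(\lambda y)$ is likely to equal one on a small sample, while its average over a large sample is near zero. Multiplication by it thus erases a kernel once enough data have arrived. The lemma says that, when $r$ is large, an arbitrary measure can do little more than make the erasure incomplete.

**Lemma 1.** *For all $a,r$ there is a gate $G$ of type $(a,r)$ with the following property. Let $F$ be a bounded Borel function that is periodic or has compact support. For all large $\lambda$, to every measure $\nu$ of mass at most one there corresponds a Borel function $0\le\theta\le1$ such that*

$$\big\|(F\,G(\lambda\,\cdot))*\nu-F*(\theta\nu)\big\|_0\le C_0(1+\|F\|_\infty)\,r^{-1/2}.$$

*Here $C_0$ depends only on $d$.*

**Proof.** Let $q$ be a large multiple of $rb$. There is an array $(\xi_u)_{u\in\mathbb Z_q^d}$ such that, for uniform $u$,

- $\xi_u$ has exactly the law of $\xi$;
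- for each $v\ne0$, the law of $(\xi_u,\xi_{u+v})$ is within total variation distance $1/(rb^2)$ of the product law.

Indeed, draw the entries independently. By the bounded difference inequality, the frequency of a given pair of values at a given lag deviates from its mean by more than $\delta$ with probability at most $2e^{-\delta^2q^d/2}$. Take a union bound over values and lags, and then change a small fraction of the entries to make the marginal frequencies exact. Set $G(y)=\xi_{\lfloor qy\rfloor}$.

Partition $\mathbb R^d$ into classes according to $\lfloor q\lambda z\rfloor\bmod q$. Write $m_v$ for the $\nu$-mass of class $v$, and $m(z)$ for that of the class containing $z$. Define

$$Z(z)=G(T-\lambda z)\,I_{G(T-\lambda z)\le1/m(z)},\qquad \theta(z)=\mathbf EZ(z).$$

Condition on the fractional part of $qT$. Then $u=\lfloor qT\rfloor$ is uniform, and for $z$ in class $v$ we have $G(T-\lambda z)=\xi_{u-v-e}$, with $e\in\{0,1\}^d$ depending on $z$ but not on $u$. By (1), the probability that the truncation matters in some class of positive mass is at most $2^d\sum_v2m_v/r\le C/r$.

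Call two classes adjacent if their difference lies in $\{-1,0,1\}^d$. The covariance of $Z(z)$ and $Z(z')$ is at most $1/r$ in absolute value for nonadjacent classes. For adjacent classes it is at most $2/(r\sqrt{m(z)m(z')})$, by (1). Since the sum of $\sqrt{m_vm_{v'}}$ over adjacent pairs is at most $3^d$, every bounded Borel $\psi$ satisfies $\operatorname{Var}\int\psi Z\,d\nu\le C\|\psi\|_\infty^2/r$. Hence

$$\mathbf E\min\Big(1,\Big|\int\psi(z)\big(G(T-\lambda z)-\theta(z)\big)\nu(dz)\Big|\Big)\le C(1+\|\psi\|_\infty)r^{-1/2}. \tag{2}$$

In the integral over $x$ that defines the left side in the lemma, substitute $x+T/\lambda$ for $x$ and average over $T$. Replace $\varphi(x+T/\lambda)$ by $\varphi(x)$, and $F(x+T/\lambda-z)$ by $F(x-z)$. By continuity of translations in $L_1$, this costs $o(1)$ as $\lambda\to\infty$, uniformly in $\nu$. For fixed $x$, the point $\lambda x+T$ is uniform modulo $\mathbb Z^d$. We may therefore apply (2) with $\psi(z)=F(x-z)$. □

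## 4. Proof of Theorem 1

Let $W$ be the uniform density on the unit ball. Start with $K_1=W$ and $n_1=1$, and define

$$F_j=W_{1/j}-K_{j-1},\qquad K_j=K_{j-1}+F_j\,G_j(\lambda_j\,\cdot),\qquad j\ge2 .$$

The parameters are chosen in the following order. Take $n_j>n_{j-1}$ with $n_j\ge j\|K_{j-1}\|_\infty^2$. Let $G_j$ be a gate from Lemma 1 with $a_j=2^jn_j$, and with $r_j$ so large that $C_0(1+\|F_j\|_\infty)r_j^{-1/2}\le2^{-j}$. Finally, take $\lambda_j$ so large that Lemma 1 applies to $F_j$, and that

$$\Big|\int F_j(y)\,u(\lambda_jy)\,g(y)\,dy-\bar u\int F_jg\Big|\le\frac1j. \tag{3}$$

Here $u$ is any of the finitely many truncations $G_jI_{G_j\le t}$, $\bar u$ is its mean, and $g$ is any function whose supremum norm and Lipschitz constant are at most $j$. Fejér's lemma and the Arzelà–Ascoli theorem make this possible.

As $\sum1/a_j<\infty$, the sequence $K_j(y)$ is eventually constant for almost every $y$. Let $K$ be its limit, and put $K=0$ on the exceptional set. We establish two facts.

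(A) For every $J$ and every finitely supported $\nu$ of mass $|\nu|\le1$,
$$\|K*\nu\|_0\le C_J|\nu|+2^{-J},\qquad C_J=\max(1,\|K_J\|_1).$$

(B) If $f$ is Lipschitz, then $f_n(x)\to f(x)$ in probability at every $x$.

**Proof of part A.** By Lemma 1, $K_j*\nu$ is within $2^{-j}$, in $\|\cdot\|_0$, of

$$K_{j-1}*((1-\theta)\nu)+W_{1/j}*(\theta\nu).$$

The two measures here have total mass $|\nu|$, and $\|\cdot\|_0\le\|\cdot\|_1$. Induction on $j\ge J$ gives $\|K_j*\nu\|_0\le C_J|\nu|+\sum_{J<i\le j}2^{-i}$. Now let $j\to\infty$.

**Proof of part B.** A Lipschitz density is bounded. Let $n_j\le n<n_{j+1}$. The probability that $K(Y_i)\ne K_j(Y_i)$ for some $i\le n$ is at most $Cn\sum_{l>j}1/a_l\le C2^{-j}$.

The sample average of $K_{j-1}$ has variance at most $1/j$. By (3), its mean is $\int W_{1/(j-1)}g+o(1)=g(0)+o(1)$. In particular, $\int F_jg\to0$.

In the sample average of $F_jG_j(\lambda_j\cdot)$, replace $G_j$ by $G_jI_{G_j\le n}$. By (1), this changes the average with probability at most $C/r_j$. The new average has mean $o(1)$ by (3), and variance at most $C\|F_j\|_\infty^2/r_j\to0$ by (1). This proves (B).

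Now let $f$ be any density, and choose a Lipschitz density $f'$ with $\|f-f'\|_1\le\eta$. Couple samples from $f$ and $f'$ so that $\mathbf P\{X_i\ne X_i'\}\le\eta$. The two estimates differ by $K*\nu-K*\nu'$, where both measures have mass equal to the fraction of unequal pairs. By (A) and (B),

$$\limsup_n\mathbf E\|f_n-f\|_0\le(2C_J+1)\eta+2^{1-J}.$$

Let $\eta\to0$ and then $J\to\infty$. □

## 5. Proof of Theorem 2

A gate adds noise when the sample size is near one of its values. We shall place gates alternately on two disjoint sets of variables. At large sample sizes, the noise in one factor is then multiplied by a very small second factor.

For a kernel $F$ of order $k$ and real $N\ge1$, define the norm

$$[F]_N^2=\sum_{B\subseteq\{1,\dots,k\}}N^{-|B|}\,\mathbf E\big(\mathbf E\{F(Y_1,\dots,Y_k)\mid Y_i,\ i\in B\}\big)^2 .$$

It decreases with $N$, and $[F]_N\le t^{k/2}[F]_{tN}$ for $t\ge1$. It is multiplicative for products of functions of disjoint sets of variables. Expanding the square and counting the pairs of tuples that share a given number of indices gives

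$$\mathbf E\,U_n(F)^2\le C[F]_n^2 . \tag{4}$$

Let $s\in\{1,2\}$. The *phase* of a block of variables $(y_1,\dots,y_k)$ is $\tau=y_k$ if $s=1$, and $\tau=y_{k-1}/|y_k|$ if $s=2$. When $s=1$ we use the gates of Lemma 1. When $s=2$ we use gates that depend on the first coordinate only. In both cases, since the densities in $\mathcal F_L$ are bounded and have bounded support,

$$\mathbf P\{G(\lambda\tau)>t\}\le C\,\mathbf P\{\xi>t\}\qquad(g\in\mathcal F_L,\ \lambda\ge1). \tag{5}$$

Put $G^N=GI_{G\le N^s}$. Let $\|F\|_{2,L}$ be the Lebesgue $L_2$ norm on $\{\max_i|y_i|\le L\}$.

**Lemma 2.** *Let $\|F\|_{2,L}<\infty$, let $G$ be a gate with maximum $b$, and let $\eta>0$. For all large $\lambda$, simultaneously for $g\in\mathcal F_L$ and $N\ge1$,*

$$\big[F\,(1-G^N(\lambda\tau))\big]_N^2\le C\|F\|_{2,L}^2\min(1,b/N^s)+\eta ,$$

*where $C$ depends only on $L$ and $k$.*

**Proof.** Write $1-G^N=c+u$, with $c\in[0,1]$ constant and $u$ of mean zero. Only finitely many $u$ occur. We have $c=0$ when $b\le N^s$, and always $[F]_N\le C\|F\|_{2,L}$. It remains to treat $Fu(\lambda\tau)$.

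The mean of $u^2$ is at most $\min(b,N^s)$. By Fejér's lemma, for large $\lambda$ the terms in which $B$ contains all $s$ phase variables contribute at most $C\|F\|_{2,L}^2\min(b,N^s)/N^s$.

If $B$ omits a phase variable, integrate $Fu(\lambda\tau)$ against $g$ in that variable first. The result tends to zero almost everywhere in the other variables by Fejér's lemma. (For $s=2$ and the variable $y_k$, change variables to $1/|y_k|$.) It tends to zero in $L_2$ by dominated convergence. It is a linear function of $g\in L_2$, bounded uniformly in $\lambda$, and $\mathcal F_L$ is relatively compact in $L_2$. The convergence is thus uniform in $g$. Jensen's inequality completes the proof. □

*The construction.* From now on, $W\in C_c^\infty$ is supported in the unit ball, has integral one, and has vanishing moments of orders $1,\dots,\lceil\beta\rceil-1$. The kernel $\Phi$ will be a function of a block $y$ of $k$ variables and a block $z$ of $s$ variables, as follows.

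| Case | $k$ | $s$ | $F_j(y)$ | $N_j$ | $r_{j,0}$ |
|---|---|---|---|---|---|
| (a) | 1 | 1 | $W_{h_j}(y_1)$ | $2^j$ | $1$ |
| (b) | 3 | 2 | $W_{h_j(\lvert y_2\rvert+\lvert y_3\rvert)}(y_1)$ | $2^j$ | $1$ |
| (c) | 2 | 1 | $W_{h_j}(y_1)$ | $2^{j^9}$ | $j^8$ |

Here $j\ge0$, and $h_j$ is the largest power of two not exceeding $N_j^{-1/(2\beta+d)}$. For $g\in\mathcal F_L$,

$$[F_j-g(0)]_{N_j}^2\le C\Big(h_j^{2\beta}+\frac1{N_jh_j^d}\Big)\le CN_j^{-2\alpha}. \tag{6}$$

Indeed, the terms with $1\notin B$ are bounded by Taylor's formula, and the others by $\mathbf EF_j^2\le Ch_j^{-d}$. In case (b), use the local integrability of $(|y_2|+|y_3|)^{-d}$.

For $j\ge1$, put $\Delta_j=F_j-F_{j-1}$ and choose gates $G_{j,l}$, $l\ge0$, of types $(a_{j,l},r_{j,l})$, with maxima $b_{j,l}$. Take $a_{j,0}=N_j^s$. For $l\ge1$, set $\Pi_{j,l}=b_{j,0}\cdots b_{j,l-1}$ and require

$$r_{j,l}=(2^lj^4\Pi_{j,l})^2,\qquad \log a_{j,l}\ge\big(1+\|\Delta_j\|_{2,j+l}^2\big)\Pi_{j,l}^2 . \tag{7}$$

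Define

$$P_j(y)=\prod_{l\text{ odd}}\big(1-G_{j,l}(\lambda_{j,l}\tau(y))\big),\qquad Q_j(z)=\prod_{l\text{ even}}\big(1-G_{j,l}(\lambda_{j,l}\tau(z))\big),$$

$$\Phi(y,z)=F_0(y)+\sum_{j\ge1}\Delta_j(y)\big(1-P_j(y)Q_j(z)\big).$$

For each $j$, choose the frequencies in order of increasing $l$. Let $F$ be the product of the earlier factors of the same parity as $l$. We require Lemma 2 to hold for all $L\le j+l$, with $\eta=1/a_{j,l+2}$, for the function $F$ if $l$ is even and for $\Delta_jF$ if $l$ is odd. In case (c), we also require Lemma 1 to hold for $F$, regarded as a periodic function of its phase variable.

With $\xi_{j,l}=G_{j,l}(T)$, we have

$$\sum_{j,l}\mathbf P\{\xi_{j,l}>t\}\le C/t . \tag{8}$$

The gates with $r=1$ contribute a geometric series, and for the others $\sum1/r_{j,l}<\infty$. Taking $t=1$ shows that, almost everywhere, only finitely many gates are nonzero. There the definition of $\Phi$ involves only finite sums and products. Set $\Phi=0$ elsewhere. In case (b), the phases and the exceptional set are invariant under dilations, so $\Phi$ is homogeneous of degree $-d$.

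Let $\Phi^N,P_j^N,Q_j^N$ be obtained by replacing every gate $G$ by $G^N$. Let $J$ satisfy $N_J\le N<N_{J+1}$, and put $\omega_N=N_{J+1}/N_J$. Thus $\omega_N=2$ in cases (a) and (b), and $\omega_N=N^{o(1)}$ in case (c). We prove three facts.

(A) For all large $N$, uniformly over $\mathcal F_L$, we have $[\Phi^N-g(0)]_N\le C\omega_NN^{-\alpha}$.

(B) The stated rates hold, in probability and almost surely.

(C) In case (c), the estimate is consistent in measure for every density.

**Proof of part A.** The terms with $j>J$ vanish, so

$$\Phi^N=F_J-\sum_{j=1}^J\Delta_jP_j^NQ_j^N .$$

By (6), $[F_J-g(0)]_N\le C\omega_N^\alpha N^{-\alpha}$. For $j\le J$, let $l_j$ be the largest $l$ with $a_{j,l}\le N^s$. Gates with $l>l_j$ are removed by the truncation, and those with $l<l_j$ are unaffected by it. For large $N$, we have $j+l_j>L$ for all $j\le J$, so Lemma 2 applies to the gates used below.

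If $l_j=0$, then $P_j^N=1$. By (6), $[\Delta_j]_N\le C\omega_N^\alpha N_j^{-\alpha}$, and by Lemma 2, $[Q_j^N]_N^2\le C\omega_NN_j/N$. As $\alpha<1/2$, these indices contribute at most

$$C\omega_NN^{-1/2}\sum_{j\le J}N_j^{1/2-\alpha}\le C\omega_NN^{-\alpha}.$$

If $l_j\ge1$, one of the two factors $\Delta_jP_j^N$ and $Q_j^N$ ends with gate $l_j$. By Lemma 2 and (7), its squared norm is at most $C\log N$. The other ends with gate $l_j-1$. Its squared norm is at most $CN^{-s}\log N$, by Lemma 2, (7) and $1/a_{j,l_j+1}<N^{-s}$. By multiplicativity, all these indices together contribute at most $CJN^{-1/2}\log N=o(N^{-\alpha})$.

**Proof of part B.** Let $t\ge1$ and $N=tn$. By (5) and (8), the probability that some gate exceeds $N^s$ at a phase formed from $s$ distinct points among $Y_1,\dots,Y_{2n}$ is at most $C(n/N)^s\le C/t$. Otherwise $U_i(\Phi)=U_i(\Phi^N)$ for $n\le i\le2n$.

The sequence $U_i(\Phi^N)$ is a square integrable reverse martingale, and the order of its kernel is at most five. By (4), (A) and Doob's inequality, for large $n$,

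$$\mathbf P\Big\{\max_{n\le i\le2n}|U_i(\Phi)-g(0)|>t^3\omega_{tn}n^{-\alpha}\Big\}\le\frac Ct ,$$

uniformly over $\mathcal F_L$. This gives the rates in probability. For the almost sure bound, take $t=\log^2n$, let $n$ run through the powers of two, and apply the Borel–Cantelli lemma.

**Proof of part C.** All measures $\nu,\nu_i$ below are finitely supported and have mass at most one. Put

$$\Phi[\nu_1,\nu_2,\nu_3](x)=\int\Phi(x-z_1,x-z_2,x-z_3)\,\nu_1(dz_1)\nu_2(dz_2)\nu_3(dz_3).$$

We first show that these functions are *uniformly bounded in measure*: the $\varphi$-measure of the set on which one of them exceeds $t$ in absolute value is at most $\chi(t)$, for some function $\chi$ with $\chi(t)\to0$.

Take a finite partial product of $P_j$ or $Q_j$, and use Lemma 1 to remove its factors one at a time, starting with the last. Removing gate $l$ replaces $\nu$ by a smaller measure and costs at most $C2^{-l}j^{-4}$ in $\|\cdot\|_0$. If we stop at a large fixed $l$, we see that, for each $j$, the functions $P_j*\nu$ and $Q_j*\nu$ are uniformly bounded in measure. If we remove all the factors and pass to the limit, we obtain numbers $p_j,q_j\in[0,1]$ such that

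$$\|P_j*\nu_2-p_j\|_0+\|Q_j*\nu_3-q_j\|_0\le Cj^{-4}.$$

Hence, outside a set of $\varphi$-measure $C/j_0$,

$$|(P_j*\nu_2)(Q_j*\nu_3)-p_jq_j|\le3j^{-2}\qquad\text{for all }j>j_0 .$$

Since $\sum_jj^{-2}|\Delta_j*\nu_1|$ is bounded in $L_1$, it remains to bound the finite sums $\sum_je_j\Delta_j*\nu_1$ for constants $|e_j|\le1$.

The kernel $\sum_je_j\Delta_j$ is a combination of dyadic dilates of $W_{1/2}-W$, with coefficients bounded by one. The latter function is smooth, compactly supported and of integral zero. Thus the Fourier transform of the kernel is bounded by $C$, and its gradient by $C|y|^{-d-1}$. The Calderón–Zygmund inequality (Stein, 1970, Chapter II, Section 2) shows that its convolution with $\nu_1$ exceeds $t$ in absolute value on a set of Lebesgue measure at most $C/t$. The inequality passes from functions to measures because the kernel is continuous. This proves the uniform bound.

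Let $\mu_n$ be the empirical measure of $X_1,\dots,X_n$, and put $V_n=\Phi[\mu_n,\mu_n,\mu_n]$. We claim that $\|V_n-U_n(\Phi)\|_0\to0$, uniformly in the data. Take $N=n\log n$. By (8), outside a set of $x$ of $\varphi$-measure $O(1/\log n)$, we may replace $\Phi$ by $\Phi^N$ on all triples.

By (7), the periodic function $R_j=(1+|P_j^N|)(1+|Q_j^N|)$, with both factors evaluated at the same point, has mean at most $C\log N$. Therefore $\sum_{j\le J}R_j*\mu_n\le\log^3n$ outside a set of $\varphi$-measure $o(1)$. Off these two sets, triples with a repeated index contribute to $V_n$ at most

$$\frac{C}{nh_J^d}\sum_{j\le J}(R_j*\mu_n)^2\le\frac{C\log^6n}{nh_J^d}\longrightarrow0 .$$

Since $V_n$ is uniformly bounded in measure and $n(n-1)(n-2)/n^3\to1$, the claim follows.

Finally, choose a $C_c^\infty$ density $f'$ with $\|f-f'\|_1\le\eta$, and couple the samples as in Section 4. Let $\kappa$ be the fraction of unequal pairs. By trilinearity, $V_n-V_n'$ is a signed sum of $14$ terms, each with an argument of mass $\kappa$. Thus

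$$\mathbf E\|V_n-V_n'\|_0\le14(\eta t+\chi(t)).$$

By (B), the estimate is consistent for $f'$. Let $n\to\infty$, then $\eta\to0$, and then $t\to\infty$. □

## 6. The logarithmic barrier

We need a quantitative converse of the weak law of large numbers.

**Lemma 3.** *Let $Z_1,\dots,Z_n$ be independent copies of $Z$. If their average lies in a fixed interval of length $2\varepsilon$ with probability at least $21/22$, then there is a number $z$ such that*

$$\mathbf E\min\big((Z-z)^2,16n^2\varepsilon^2\big)\le64n\varepsilon^2 .$$

*In particular, $\mathbf P\{|Z-z|>4n\varepsilon\}\le4/n$.*

**Proof.** Put $D_i=Z_i-Z_i'$, using an independent sample, and $\sigma^2=\sum D_i^2$. Given the $|D_i|$, the Paley–Zygmund inequality shows that $|\sum D_i|\ge\sigma/2$ with probability at least $3/16$. As $\mathbf P\{|\sum D_i|>2n\varepsilon\}\le1/11$, we get $\mathbf P\{\sigma>4n\varepsilon\}<1/2$.

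The sum $\sum\min(D_i^2/(16n^2\varepsilon^2),1)$ is therefore at most one with probability exceeding $1/2$. Its variance does not exceed its mean, so that mean is less than four by Chebyshev's inequality. Fubini's theorem provides the required value $z$ of $Z'$. □

**Proof of Theorem 3.** For $g\in\mathcal F_L$, the variable $Z=1/(V_d|Y_1|^d)$ satisfies, for $t\ge1$,

$$\mathbf P\{Z>t\}\le L/t,\qquad \mathbf E\,Z^2I_{Z\le t}\le2Lt,\qquad \mathbf E\,ZI_{Z\le t}=g(0)\log t+O(1).$$

Truncation at $tn$ and Chebyshev's inequality give the rate of the Hilbert estimate.

**Proof of part (a).** Suppose that the assertion fails. Then, for every $C_c^\infty$ density $g$,

$$c_nU_n(\Phi)-g(0)^p=o_P(1/\log n). \tag{9}$$

Put $D_n=\max_{k\le i\le n}1/c_i$. We show that $D_n/\log n$ both tends to infinity and stays bounded. For a set $I$ of indices, let $S(I)$ be the sum of $\Phi$ over the $k$-element subsets of $\{Y_i:i\in I\}$.

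Within the given open set, choose a product $O_1\times\dots\times O_k$ of balls, with disjoint closures avoiding the origin, on which $\Phi$ is not almost everywhere zero. There are densities $g_l\in C_c^\infty(O_l)$ such that

$$\int\Phi\;g_1\otimes\dots\otimes g_k\ne0,$$

an infinite value being allowed. Otherwise $\Phi$ would be locally integrable on the product and would vanish there as a distribution.

Sample from $(g_1+\dots+g_k)/k$. For $E\subseteq\{1,\dots,k\}$, let $I_E$ index the points in $\bigcup_{l\in E}O_l$. If $E\ne\emptyset$, then, given $I_E$, these points are i.i.d. with a $C_c^\infty$ density vanishing at the origin. Also, $|I_E|\ge n/(2k)$ with probability tending to one. So (9) gives $S(I_E)=o_P(n^kD_n/\log n)$.

By inclusion–exclusion, $\sum_E(-1)^{k-|E|}S(I_E)$ is the sum of $\Phi$ over the subsets having one point in each ball. Divided by $n^k$, it has a nonzero limit, by the law of large numbers for U-statistics, with truncation if the integral is infinite. Hence $D_n/\log n\to\infty$.

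Next take $g$ with $g(0)=1$. Retain each index independently with probability $1/2$, obtaining a set $I$ of size $N$. Given the data,

$$Z=S(I)-2^{-k}S(\{1,\dots,n\})$$

is a centered polynomial of degree at most $k$ in independent fair bits. Bonami's (1970) inequality states that $\mathbf EZ^4\le9^k(\mathbf EZ^2)^2$ for such polynomials. By Hölder's inequality, $\mathbf EZ_+=\frac12\mathbf E|Z|\ge\frac123^{-k}(\mathbf EZ^2)^{1/2}$. Consequently $\mathbf P\{Z\ge0\}\ge9^{-k}/4$.

With probability tending to one, we also have $|N-n/2|\le n^{2/3}$ and, by (9),

$$S(\{1,\dots,n\})\ge\binom nk\frac{1-0.1/\log n}{c_n},\qquad S(I)\le\binom Nk\frac{1+0.1/\log n}{c_N}.$$

For large $n$, these events intersect $\{Z\ge0\}$. It follows that

$$1/c_n\le(1+0.3/\log n)\,D_{\lfloor2n/3\rfloor}.$$

Since $0.3<\log(3/2)$, induction gives $D_n=O(\log n)$, a contradiction.

**Proof of part (b).** Suppose that the assertion fails, and put $\varepsilon_n=(\log n)^{-1-\delta/2}$. For every $C_c^\infty$ density $g$, we then have $|c_nU_n-g(0)^p|\le\varepsilon_n$ with probability tending to one.

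Take first $g(0)=1$. Since $U_{2n}$ is the average of two copies of $U_n$, we obtain $c_{2n}/c_n=1+O(\varepsilon_n)$. As $\sum_j\varepsilon_{2^j}<\infty$, the sequence $c_{2^j}$ has a limit $c_\infty\in(0,\infty)$.

Now take any $g$, and let $M$ be a median of $\Phi(Y_1)$. For large $j$, Lemma 3 yields

$$\mathbf P\{|\Phi(Y_1)-M|>C2^j\varepsilon_{2^j}\}\le2^{2-j}.$$

Summing over quantiles shows that $\Phi(Y_1)$ is integrable. The law of large numbers gives $c_\infty\int\Phi g=g(0)^p$ for every such $g$. Densities vanishing near the origin force $\Phi=0$ almost everywhere, which is incompatible with the case $g(0)=1$. □

## 7. Estimates of finite rank

For $0<\gamma<\alpha$, put

$$u=\gamma/\beta,\qquad v=(1-2\gamma)/d,\qquad R=v/u>1 .$$

The quantity $R^{m-1}(1-2\gamma)$ decreases in $\gamma$. It exceeds one for $\gamma<\gamma_m$ and is less than one for $\gamma>\gamma_m$.

**Proof of the upper bound in Theorem 4.** Let $N_j=2^{R^j}$ and $h_j=N_j^{-v}$. Take $W$ as in Section 5, or take the uniform density on the unit ball if $\beta\le2$. Choose positive weights $w_j$ growing so fast that

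$$\sum_{i<j}w_i\|W_{h_i}\|_\infty\le w_j/N_{j+1}.$$

For $N_j\le n<N_{j+1}$ and $y\ne0$, define

$$K_n(y)=\frac1{w_j}\sum_{i\equiv j\ (\mathrm{mod}\ m)}w_iW_{h_i}(y),$$

and put $K_n(0)=0$. These kernels span a space of dimension at most $m$.

Unless one of the first $N_{j+1}$ observations is within $h_{j+m}$ of $x$, our estimate differs by at most $1/n$ from the ordinary kernel estimate with bandwidth $h_j$. At a Lebesgue point of $f$, and uniformly over $\mathcal F_L$, the exceptional probability is at most

$$CN_{j+1}h_{j+m}^d=CN_j^{\,R-R^m(1-2\gamma)},$$

which is summable in $j$. Moreover, $h_j^\beta\le n^{-\gamma}$ and $nh_j^d\ge n^{2\gamma}$. The usual bias and variance bounds give the rate. Bernstein's inequality and the Borel–Cantelli lemma give almost sure convergence at every Lebesgue point of every density. □

**Proof of the lower bound in Theorem 4.** Suppose that an exponent above $\gamma_m$ is attained. After decreasing it, we have $\gamma_m<\gamma<\alpha$, and the probability of an error exceeding $\varepsilon=n^{-\gamma}$ tends to zero uniformly over each $\mathcal F_L$. We shall find $m+1$ linearly independent kernels.

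Let $g_0$ be a $C_c^\infty$ density that is a positive constant on the unit ball. Let $\psi$ be smooth and supported in that ball, with $\psi(0)=1$ and $\int\psi=0$. For a small fixed $c$, the functions

$$g_r=g_0+cr^\beta\psi(\cdot/r),\qquad 0<r\le1,$$

are densities in one class $\mathcal F_L$, and $g_r\le2g_0$.

Apply Lemma 3 to $K_n(Y_1)$ under $g_0$, and put $A_n=\{|K_n-z|\le4n\varepsilon\}$. Under each $g_r$, $0\le r\le1$, the complement of $A_n$ has probability at most $8/n$. Thus the whole sample falls in $A_n$ with probability bounded away from zero. Conditionally on that event, the estimate has variance $O(\varepsilon^2)$. Its conditional mean must therefore be $g_r(0)+O(\varepsilon)$. We conclude that

$$\int_{A_n}K_ng_r=g_r(0)+O(n^{-\gamma}),\qquad \int_{A_n}K_n^2g_0\le Cn^{1-2\gamma}. \tag{10}$$

Set $M_n(r)=\int_{A_n}K_n(y)\psi(y/r)\,dy$. Subtraction and the Cauchy–Schwarz inequality give

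$$|M_n(r)-1|\le C(n^ur)^{-\beta},\qquad |M_n(r)|\le C(n^vr)^{d/2}. \tag{11}$$

Fix a small $r_0$, and let $n$ run through the powers of two. By (11), $|M_n(r_0)|$ is at most $1/4$ for some $n$ of order $r_0^{-1/v}$, and exceeds $1/2$ at most $C\log(1/r_0)$ doublings later. Considering the steps up to its first passage above $1/2$, we find $N$ with

$$r_0\ge cN^{-v},\qquad |M_N(r_0)|\le\tfrac12,\qquad |M_{2N}(r_0)-M_N(r_0)|\ge c/\log N . \tag{12}$$

Here $N\to\infty$ as $r_0\to0$.

Choose $\rho>R$ with $\rho^{m-1}(1-2\gamma)<1$, and choose $w\in(v,u\rho)$. Put

$$n_0=N,\qquad n_1=2N,\qquad n_l=\lceil N^{\rho^{l-1}}\rceil\quad(2\le l\le m),\qquad r_i=n_i^{-w}\quad(1\le i<m).$$

Write $\approx$ for equality up to $O(N^{-\eta})$, with a sufficiently small fixed $\eta>0$. By (11) and (12),

$$M_{n_l}(1)\approx1,\qquad M_{n_l}(r_i)\approx I_{l>i}\quad(1\le i<m),\qquad M_{n_l}(r_0)\approx1\quad(l\ge2).$$

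The rank assumption gives $\sum_{l=0}^me_lK_{n_l}=0$ with $\max|e_l|=1$. The set $A=\bigcap_lA_{n_l}$ omits a part of the unit ball of volume $O(1/N)$. By (10), replacing $A_{n_l}$ by $A$ changes $M_{n_l}(r)$ by at most $C(n_l^{1-2\gamma}/N)^{1/2}\approx0$. Hence

$$\sum_{l=0}^me_lM_{n_l}(r)\approx0\qquad(0<r\le1).$$

Taking successively $r=r_{m-1},\dots,r_1$ shows that $e_l\approx0$ for $l\ge2$. Taking $r=1$ gives $e_0+e_1\approx0$, so $|e_1|\ge1/2$ for large $N$. Finally, taking $r=r_0$ and using $|M_N(r_0)|\le1/2$, we get

$$e_1\big(M_{2N}(r_0)-M_N(r_0)\big)\approx0 .$$

This contradicts (12). □

*Remaining questions.* We do not know whether some kernel without normalization is consistent at almost every $x$ for every density. Nor do we know whether the factor $n^{\varepsilon}$ can be removed from Theorem 2(c).
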